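# Almost All Graph Fourier Atoms Equidistribute on Nearly Regular Meshes without Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors serve as Fourier atoms on graphs, on the understanding that each one oscillates across the whole graph. Guo et al. (2025) challenged this understanding. They observed localized high-frequency atoms on a horse mesh, and traced the opposite intuition to a few highly symmetric graphs.

In this paper, we show that symmetry is not needed. Consider a closed triangle or quadrilateral mesh with $n$ vertices, whose degrees deviate from the regular degree by a bounded total amount, and whose Cheeger constant is at least of order $n^{-1/2}$. We prove that, in **every** orthonormal eigenbasis, almost all eigenvectors give any prescribed vertex set its proportional share of mass, with a **power-saving** error. The result covers the regular subdivisions of any fixed closed mesh. Equidistribution survives all perturbations of nuclear norm $o(\sqrt n)$, and this threshold is sharp. The proof rests on a new ergodic theorem for straight lines on translation surfaces. It is averaged over directions, and remains uniform when singularities collide.

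## 1. Introduction

Spectral graph learning treats the eigenvector matrix $\mathbf U$ of the normalized Laplacian as a Fourier basis. The analogy suggests that atoms of every frequency extend over the entire domain. Guo et al. (2025) tested this on two meshes. High-frequency atoms concentrated on small parts of a horse, and looked more like Fourier modes on a sphere. They attributed the difference to the special structure of the sphere. Jiang et al. (2026) have also disputed the analogy.

These observations leave two questions:

- **Which meshes have global atoms?** Cycles and grids can be diagonalized by hand. Is there a large class of meshes, with no symmetry and no explicit eigenvectors, whose atoms are spread out across the spectrum?
- **What makes the atoms global, and can polynomial filters detect it?** Low-order filters only see small neighborhoods. Does the cause lie at that scale?

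For **the first question**, we prove that **bounded irregularity and the absence of bottlenecks force almost all atoms to equidistribute** (Theorem 3.1). In particular, any closed mesh acquires this property under regular subdivision (Corollary 3.2).

For **the second question**, we show that the mechanism is the equidistribution of straight lines much longer than $\sqrt n$. We prove a version of this fact that is uniform over the relevant surfaces (Theorem 4.1). Filters of order $o(\sqrt n)$ can miss the property entirely (Proposition 4.4).

## 2. Background

This section introduces meshes and the flat surfaces associated with them. Appendix A collects the notation.

### 2.1. Background on Meshes

**Mesh.** A *mesh* is a connected closed surface, orientable or not, glued edge to edge from finitely many unit equilateral triangles or from finitely many unit squares. We require its graph $\mathcal G=(\mathcal V,\mathcal E)$ to be simple, and write $n=|\mathcal V|$. The regular degree is $q=6$ for triangles and $q=4$ for squares. The *$k$-fold subdivision* cuts every face into $k^2$ smaller faces in the standard way.

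**Irregularity and bottlenecks.** The *irregularity* is $\sum_v|\deg v-q|$. The *bottleneck ratio* is the least $\kappa\ge1$ such that
$$|S|\le\kappa\sqrt n\,|\partial S|\qquad\text{whenever } |S|\le n/2,$$
where $\partial S$ is the set of edges leaving $S\subset\mathcal V$. A square torus grid has $\kappa=O(1)$.

**Equidistribution.** Let $\hat{\mathbf L}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. For an orthonormal basis $\mathbf U=(\mathbf u_j)$ and $f:\mathcal V\to[-1,1]$, put
$$\operatorname{Var}_{\mathbf U}(f)=\frac1n\sum_{j=1}^n\Big|\sum_vf(v)|\mathbf u_j(v)|^2-\frac1n\sum_vf(v)\Big|^2 .$$
Decay of this quantity is called *quantum ergodicity*. For matrices, $\|\cdot\|_1$ denotes the nuclear norm.

### 2.2. Background on Flat Surfaces

**Translation surface.** A translation surface $X$ is a compact surface, possibly disconnected, glued from planar polygons by translations. We fix a finite set $\Sigma$ that contains all cone points and meets every component. The *complexity* is the total angle at $\Sigma$ divided by $2\pi$. We write $d(x)=\operatorname{dist}(x,\Sigma)$, and $x+w$ for the point reached from $x$ along the vector $w$.

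A *saddle connection* is a straight segment that meets $\Sigma$ exactly at its endpoints. Two distinct saddle connections *cross* if their interiors meet. Every noncrossing family extends to a triangulation with vertex set $\Sigma$. If the complexity is at most $M$, a triangulation has at most $2M$ triangles and $3M$ edges.

**Cut norm.** A *region* is a union of triangles of some such triangulation. For real $f\in L^2(X)$, write $\|f\|$ for its $L^2$ norm. Let $\|f\|_*\in[0,\infty]$ be the least constant such that
$$\Big|\int_\Omega f\Big|\le\|f\|_*\operatorname{Per}(\Omega)\qquad\text{for every region }\Omega .$$
If it is finite, then $f$ has mean zero on every component.

**Line averages.** Let $\nu$ be the uniform probability measure on directions $\omega\in\mathbb R/\pi\mathbb Z$, with unit vectors $e_\omega$. Set
$$\mathcal A_T^\omega f(x)=\frac1T\int_{-T/2}^{T/2}f(x+te_\omega)\,dt .$$
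This operator is a self-adjoint contraction of $L^2(X)$.

## 3. On the Equidistribution of the Graph Fourier Basis

We first explain why the question falls outside existing theory, and then state the main theorem.

### 3.1. The Concern

A nearly regular mesh looks like a planar lattice around most vertices. This does not determine its eigenvectors. A disjoint union of large grids looks the same locally, and has an eigenbasis supported on the individual grids. A proof must therefore use the global geometry, and meshes in general offer neither expansion nor a group of translations.

### 3.2. Previous discussions

**Graphs.** Anantharaman & Le Masson (2015) proved quantum ergodicity for regular expanders with few short cycles. Anantharaman & Sabri (2019) extended it to irregular expanders under a condition on the limiting tree. McKenzie & Sabri (2023) treated periodic graphs through Floquet theory. Delocalization is also known for random models; see Huang & Xu (2026) and the references there. None of these settings includes general nearly regular meshes.

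**Polygons.** The closest earlier result is due to Marklof & Rudnick (2012). They showed that almost all eigenfunctions of a fixed rational polygon equidistribute in position, without a rate. They observed that ergodicity in almost every direction is enough, and obtained it from Kerckhoff, Masur & Smillie (1986). We use their observation and the classical time-averaging method, surveyed by Nonnenmacher (2026). Power-saving rates are known on flat tori (Hezari & Rivière, 2017).

### 3.3. Main Results

**Theorem 3.1.** *For every $m$ there are $C,c>0$ with the following property. Let $\mathcal G$ be a mesh with $n$ vertices, irregularity at most $m$ and bottleneck ratio $\kappa$. Let $\mathbf H$ be any Hermitian matrix indexed by $\mathcal V$, and let $\mathbf U$ be any orthonormal eigenbasis of $\mathbf H$. Then, for every $f:\mathcal V\to[-1,1]$,*
$$\operatorname{Var}_{\mathbf U}(f)\le C\kappa\left(\frac{1+\|\mathbf H-\hat{\mathbf L}\|_1}{\sqrt n}\right)^{c}. \tag{1}$$

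For $\mathbf H=\hat{\mathbf L}$, the bound is $C\kappa n^{-c/2}$. The same order of bound holds for the unnormalized Laplacian, since $(\mathbf D-\mathbf A)/q$ differs from $\hat{\mathbf L}$ in $O_m(1)$ bounded entries. The irregular vertices may be placed anywhere, even next to each other. The function $f$ needs no smoothness.

**Corollary 3.2.** *Fix any mesh $\mathcal G_0$. There are $C,c>0$, depending only on $\mathcal G_0$, such that the following holds for each of its subdivisions and each orthonormal eigenbasis of the corresponding $\hat{\mathbf L}$. Prescribe at most $n^c$ vertex sets, each of size at least $n^{1-c}$. Then all but $Cn^{1-c}$ eigenvectors satisfy*
$$\Big|\sum_{v\in S}|\mathbf u_j(v)|^2-\frac{|S|}n\Big|\le n^{-c}\,\frac{|S|}n$$
*for every prescribed set $S$. Moreover, $\frac1n\sum_j\sum_v|\mathbf u_j(v)|^4\le Cn^{-c}$.*

*Remark 3.3.* The sum $\sum_v|\mathbf u_j(v)|^4$ is the localization score used by Guo et al. (2025), following McGraw & Menzinger (2008). The corollary applies equally to a subdivided icosahedron and to a subdivided closed mesh of a horse.

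## 4. On the Straight Lines Behind Global Atoms

A wave packet on a regular part of the mesh travels along a straight line. Appendix C uses this to reduce Theorem 3.1 to line averages on a translation surface. This section gives the estimate that those averages require.

### 4.1. The Concern

The surface changes with the mesh. After rescaling to unit area, two adjacent irregular vertices are at distance about $n^{-1/2}$. The surfaces therefore need not stay in a compact part of moduli space, and the unfolded surface may be nearly disconnected even when the mesh is not.

Quantitative ergodic theorems for a given surface are due to Vorobets (1997) and Athreya & Forni (2008). We need a power saving after averaging over directions, with no dependence on the shortest saddle connection.

### 4.2. A Uniform Ergodic Theorem

**Theorem 4.1.** *For every $M$ there are $C>0$ and $c\in(0,1)$ with the following property. Let $X$ be a translation surface of area one and complexity at most $M$. Let $|f|\le1$, and let $b\ge1$ satisfy $\|f\|_*\le b$ and $\max d\le b$. Then*
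$$\int\|\mathcal A_T^\omega f\|^2\,d\nu(\omega)\le C\,b\,T^{-c}\qquad\text{for all }T>0 .$$

The proof changes the function and the metric together. Put $[f]=\|f\|+\|f\|_*$.

**Reducing the $L^2$ norm.** When $[f]$ is comparable to $\|f\|$, a fixed portion of $f$ is a divergence. That portion can be removed at little cost.

**Lemma 4.2.** *Let $X$ have complexity at most $M$, and let $0<[f]<\infty$. There is $\Phi\in C_c^\infty(X\setminus\Sigma;\mathbb R^2)$ with*
$$\|\nabla\Phi\|+\|\Phi/d\|\le1,\qquad\langle f,\operatorname{div}\Phi\rangle\ge c\,\frac{\|f\|^2}{[f]},\qquad\|\partial_i\Phi_k\|_*\le C,$$
*where $c,C>0$ depend only on $M$.*

**Reducing the cut norm.** When $\|f\|_*$ is much larger than $\|f\|$, we change the metric instead. For $\tau>0$ and a direction $\theta$, define the area-preserving deformation
$$|w|_\theta^2=e^{-2\tau}(w\cdot e_\theta)^2+e^{2\tau}(w\cdot e_\theta^\perp)^2 .$$
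A subscript $\theta$ indicates a quantity computed in this metric.

**Lemma 4.3.** *For every $M$ there are $\tau\ge10$ and $C_0$ with the following property. On every $X$ of complexity at most $M$, there is a set of directions $\theta$ of $\nu$-measure at least $9/10$ for which*
$$\|f\|_{*,\theta}\le e^{-\tau/2}\|f\|_*+C_0\|f\|\qquad\text{for all }f .$$

Appendix B combines the two lemmas into a contraction of $\|f\|^{1-\varepsilon}[f]^\varepsilon$.

**Origins of the ideas.** Using first-order differential operators along metric deformations is in the spirit of Forni (2002) and Treviño (2014). Lemma 4.3 adapts the complexes of Kerckhoff, Masur & Smillie (1986) and the sparse covering argument of Minsky & Weiss (2002). Drift inequalities for the geometry of the surface go back to Eskin & Masur (2001). Here the drift is imposed on a norm of the observable, which lets us ignore degenerations that the observable does not feel.

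### 4.3. Entanglement with Polynomial Filters

Guo et al. (2025) argued that practical filters conceal the nature of $\mathbf U$. The following example gives a length scale for this effect and shows that the $\sqrt n$ in (1) is optimal.

**Proposition 4.4.** *Let $\mathcal G$ be the $k\times k$ torus grid, so $n=k^2$. Let $s$ be an even divisor of $k$ with $s\le k/2$. Delete the edges between the $s^2$ square blocks of side $k/s$, and let $\hat{\mathbf L}'$ be the new normalized Laplacian. For an absolute constant $C$:*

1. *$\|\hat{\mathbf L}'-\hat{\mathbf L}\|_1\le Cs\sqrt n$.*
2. *$\hat{\mathbf L}'$ has an orthonormal eigenbasis in which every vector is supported on one block. For this basis, $\operatorname{Var}_{\mathbf U}(f)=1$ for some $f$.*
3. *For every polynomial $h$ of degree at most $K$ and every signal $\mathbf x$, the outputs $h(\hat{\mathbf L})\mathbf x$ and $h(\hat{\mathbf L}')\mathbf x$ agree outside $Cs(K+1)\sqrt n$ vertices.*

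Thus filters of order $o(\sqrt n)$ can respond identically, at almost every vertex, on a graph with equidistributed atoms and on one with confined atoms.

## 5. Conclusion

On closed meshes with bounded irregularity and bounded bottleneck ratio, almost all graph Fourier atoms are global, with a power-saving error. This requires no symmetry. The cause is the behavior of long straight lines, at a scale that low-order filters do not reach.

## 6. Alternative Views

One may ask more of a Fourier basis than we prove. Our theorem concerns almost all atoms and prescribed test functions. It does not exclude exceptional localized atoms, and it does not give entries of size $O(n^{-1/2})$. The exponent $c$ depends on $m$, and the proof makes it very small. The theorem says nothing about meshes in which a positive fraction of the vertices are irregular, or about volumetric meshes.

## A. Notations

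| Notation | Description |
|---|---|
| $n,\ q,\ m,\ \kappa$ | Number of vertices, regular degree, bound on irregularity, bottleneck ratio |
| $X,\ \Sigma,\ M$ | Translation surface, marked points, bound on complexity |
| $d$ | Distance to $\Sigma$ |
| $\Vert f\Vert,\ \Vert f\Vert_*,\ [f]$ | $L^2$ norm, cut norm, and their sum |
| $\operatorname{avg}$ | Average with respect to Lebesgue measure |
| $a\lesssim b$ | $a\le Cb$, with $C$ depending only on $M$ (Appendix B) or $m$ (Appendix C) |

## B. Proofs for Section 4.2

### B.1. Proof of Lemma 4.2

We use two standard facts.

- **Divergence equation** (Bogovskii, 1979). On a planar disk $B$, there is a linear map sending each mean-zero $g\in L^2(B)$ to $\Psi\in H_0^1(B;\mathbb R^2)$ with $\operatorname{div}\Psi=g$ and $\|\nabla\Psi\|\le C\|g\|$. By scaling, $C$ is absolute.
- **Delaunay triangulation** (Masur & Smillie, 1991, Section 4). There is a triangulation with vertex set $\Sigma$ in which every triangle is inscribed in an immersed flat disk whose interior avoids $\Sigma$. The circumcenters of two adjacent triangles are joined by an edge of the Voronoi diagram of $\Sigma$, possibly of length zero, lying on the perpendicular bisector of the common side.

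For $x\notin\Sigma$, let $B_x=\{w\in\mathbb R^2:|w|<d(x)/2\}$. Let $o(x)^2$ be the variance of $f(x+w)$ for uniform $w\in B_x$, and put $\mathcal D=\int_Xo^2$. We repeatedly use that $(x,w)\mapsto(x+w,w)$ is injective and measure preserving on $\{|w|<d(x)\}$. No disk is assumed to be embedded.

**Step 1: the vector field.** Solve the divergence equation on $B_x$ for $f(x+\cdot)$ minus its mean, and call the solution $\Psi_x$. Define
$$\Psi(y)=\int\frac{\Psi_{y-w}(w)}{|B_{y-w}|}\,dw,$$
integrating over those $|w|<d(y)$ for which $w\in B_{y-w}$.

If $y=x+w$ with $w\in B_x$, then $d(x)/2<d(y)<3d(x)/2$. The weights $dw/|B_{y-w}|$ therefore have total mass at most $9$. Differentiation commutes with this averaging. Cauchy–Schwarz and the Poincaré inequality on $B_x$ give
$$\|\nabla\Psi\|+\|\Psi/d\|\lesssim\sqrt{\mathcal D},\qquad\langle f,\operatorname{div}\Psi\rangle=\mathcal D. \tag{2}$$

**Step 2: smoothing.** Fix a smooth probability density $\eta$ supported in the unit disk, and put
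$$F(x)=\int\eta(w)f\big(x+d(x)w/10\big)\,dw.$$
Write $\operatorname{Lip}F$ for the pointwise Lipschitz constant. The derivatives of the kernel with respect to its center and its radius have mean zero. Hence
$$d(y)\operatorname{Lip}F(y)\lesssim o(y+w)\qquad\text{whenever }|w|\le d(y)/5, \tag{3}$$
because the disk defining $o(y+w)$ contains the disk defining $F(y)$ and has comparable radius.

For the same reason, the average of $|f-F|^2(x+w)$ over $|w|\le d(x)/10$ is $\lesssim o(x)^2$. Integrating in $x$ gives $\|f-F\|^2\lesssim\mathcal D$.

**Step 3: variation inside a triangle.** Consider a Delaunay triangle with circumcenter $z$ and circumradius $R$. In its disk, it is covered by the three isosceles triangles having apex $z$ and one of its sides as base. Let $\Delta$ be a nondegenerate one, with base vertices $p,p'$, and take $z$ as origin.

The interior of $\Delta$ embeds in $X$. Otherwise, two of its points with the same image differ by $w=\alpha p+\alpha'p'\ne0$, where $|\alpha|,|\alpha'|<1$. By continuation, any two points of the open disk differing by $w$ have the same image. After changing the sign of $w$ and exchanging $p,p'$, assume $\alpha\ge|\alpha'|$. Then $|p-w|=|(1-\alpha)p-\alpha'p'|<R$. By continuity, the interior point $p-w$ has the same image as $p$, which lies in $\Sigma$. This is impossible.

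Parametrize $\Delta$ by $x=(1-s)a$, with $a$ on the base and $0<s<1$. The area element is proportional to $(1-s)\,ds\,da$. Since $d(x)\ge sR$, (3) gives $s|\partial_sF|\lesssim o(x)$. With $s_0=19/20$, Hardy's inequality gives
$$\int_0^{s_0}|F(s)-F(s_0)|^2ds\le4\int_0^{s_0}s^2|\partial_sF|^2ds\lesssim\int_0^{s_0}o^2\,ds .$$
On the tip $\{s\ge s_0\}$, (3) bounds the supremum of $|F-F(z)|$ by a constant times the infimum of $o$. The tip has a fixed fraction of the area of $\Delta$. Therefore
$$\int_\Delta|F-F(z)|^2\lesssim\int_\Delta o^2\le\mathcal D. \tag{4}$$

**Step 4: variation across an edge.** Let two Delaunay triangles share a side of length $2a$ with endpoint $p$. Parametrize the Voronoi edge between their circumcenters $z,z'$ by arclength, so that $d(y(s))^2=a^2+s^2$.

The triangle $pzz'$ lies in the Voronoi cell of $p$, so its interior embeds. Apply (3) at the points $y(s)+t(p-y(s))$ with $0<t<1/5$. Their area element is $(1-t)a\,dt\,ds$, so
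$$a\int d^2(\operatorname{Lip}F)^2\,ds\lesssim\mathcal D.$$
Since $\int ds/d^2\le\pi/a$, Cauchy–Schwarz gives
$$a\,|F(z)-F(z')|\lesssim\sqrt{\mathcal D}. \tag{5}$$

**Step 5: conclusion.** On each Delaunay triangle, let $\bar f$ equal the value of $F$ at its circumcenter. Step 2 and (4) give $\|f-\bar f\|\lesssim\sqrt{\mathcal D}$. The level sets of $\bar f$ are regions, so the coarea formula and (5) give $|\langle f,\bar f\rangle|\lesssim\|f\|_*\sqrt{\mathcal D}$. Hence
$$\|f\|^2\lesssim[f]\sqrt{\mathcal D}.$$
Since $\Psi/d\in L^2$, cutting off near $\Sigma$ and mollifying approximates $\Psi$ in the norm appearing in (2). Normalizing gives a field $\Phi$ with the first two required properties.

For the third, let $\Omega$ be a region of perimeter $P$. If $P=0$, then $\int_\Omega\partial_i\Phi_k=0$. Otherwise, take a cutoff $\chi$ equal to $1$ on $\{d\le P\}$ and to $0$ on $\{d\ge2P\}$, with $|\nabla\chi|\le2/d$. The boundary of $\Omega$ lies in $\{d\le P/2\}$, and $\{d\le2P\}$ has area at most $4\pi MP^2$. Therefore
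$$\Big|\int_\Omega\partial_i\Phi_k\Big|=\Big|\int_\Omega\partial_i(\chi\Phi_k)\Big|\lesssim P\big(\|\nabla\Phi\|+\|\Phi/d\|\big)\le P.\qquad\square$$

### B.2. Proof of Lemma 4.3

We begin with a form of the lemma on complexes from Kerckhoff, Masur & Smillie (1986), and include a proof.

**Lemma B.1.** *Let $\mathcal F$ be a noncrossing family of saddle connections of length at most $r$, and let $L\ge4r$. Suppose that every saddle connection of length at most $L$ belongs to $\mathcal F$ or crosses a member of $\mathcal F$. If a saddle connection of length at most $L/2$ meets a component $W$ of $X\setminus(\Sigma\cup\bigcup\mathcal F)$, then $\operatorname{area}(W)\le r^2$.*

*Proof.* A *chord* is an open straight segment in $W$ with endpoints in $\Sigma\cup\bigcup\mathcal F$. No chord of length at most $L$ has both endpoints in $\Sigma$. By assumption, there is a chord of length at most $L/2$.

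Let $xy$ be a chord with $x$ interior to $e\in\mathcal F$. Keep $y$ fixed and slide $x$ along $e$, until the moving segment first meets $\Sigma$ at a point other than $y$. No member of $\mathcal F$ enters the swept triangle before that time, since it would have to cross $e$, cross the initial chord, or end inside the triangle.

Slide in both directions. We obtain two segments $yp$ and $yp'$, meeting $\Sigma\setminus\{y\}$ only at their final points, of length at most $|xy|+r$. Here and below, points and lengths are read in the developed picture. The angle between the two segments lies in $(0,\pi)$, and the sector between them lies in $W$ near $y$. Each segment is a chord or runs along a member of $\mathcal F$.

If $y\notin\Sigma$, they cannot both run along the member through $y$. So one is a chord with an endpoint in $\Sigma$. We may therefore start from a chord of length at most $L/2+r$ with $y\in\Sigma$. The two resulting segments are then saddle connections of length at most $L$ that cannot be chords. Both belong to $\mathcal F$.

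Now grow triangles homothetic to $ypp'$ out of the corner $y$, until they meet another point of $\Sigma$. As before, their interiors stay in $W$. A point of $\Sigma$ interior to the advancing side would be joined to $y$ by a chord of length at most $r$, which is impossible. Thus the whole triangle is swept.

Its third side has length at most $2r$ and crosses no member of $\mathcal F$, so it belongs to $\mathcal F$. The image of the open triangle is then open and closed in $W$. Hence $\operatorname{area}(W)\le r^2$. $\square$

Put $N=3M$ and $K=\tau^2\ge100$. Call a saddle connection $\gamma$

- *isolated at $\theta$* if every saddle connection crossing it has $\theta$-length greater than $K|\gamma|_\theta/2$;
- *compressed at $\theta$* if $K|\gamma|_\theta<e^\tau|\gamma|$.

Call $\theta$ *bad* if some $\gamma$ is both isolated and compressed at $\theta$.

**Step 1: few directions are bad.** Suppose that $\gamma$ is isolated at some direction and $|\gamma|\ge e^{2\tau}|\sigma|$. Then $\sigma$ is no longer than $\gamma$ in any of the deformed metrics, so they do not cross.

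Among the saddle connections that are isolated somewhere, a family with $2\tau$-separated logarithmic lengths thus has at most $N$ members. Their logarithmic lengths all lie in $N$ intervals of length $4\tau$. Consequently, their deformed lengths occupy $O(N\tau)$ dyadic intervals $(r/2,r]$.

Fix one such $r$. Call $\theta$ a *witness* for $\gamma$ if $\gamma$ is isolated and compressed at $\theta$ and $|\gamma|_\theta\in(r/2,r]$. Let $\theta_\gamma$ be the direction of $\gamma$, and put $w_\gamma=re^{-\tau}/|\gamma|$. If $\gamma$ has a witness $\theta$, then
$$w_\gamma<2/K,\qquad|\theta-\theta_\gamma|\le2w_\gamma,\qquad e^{-\tau}|\gamma|\le r .$$
Let $J_\gamma$ be the arc of radius $Kw_\gamma/20$ about $\theta_\gamma$.

Suppose that $\gamma$ and $\sigma$ have witnesses, that $J_\gamma$ meets $J_\sigma$, and that $w_\gamma\le w_\sigma$. At a witness $\theta$ for $\gamma$,
$$|\sigma|_\theta\le e^\tau|\sigma|\,|\theta-\theta_\sigma|+e^{-\tau}|\sigma|\le(2+K/10)r+r\le Kr/4<K|\gamma|_\theta/2 .$$
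So $\sigma$ does not cross $\gamma$. Each direction therefore belongs to at most $N$ of the arcs $J_\gamma$. The witnesses lie in arcs shorter by a factor $40/K$, whose total $\nu$-measure is at most $40N/K$.

Summing over $r$, the bad directions lie in a set of measure $O(N^2\tau/K)=O(N^2/\tau)$. This is at most $1/10$ for large $\tau$.

**Step 2: the remaining directions reduce the cut norm.** Let $\theta$ not be bad, and assume $\|f\|_*<\infty$. Let $\Omega$ be a region of $\theta$-perimeter $P>0$.

Choose nested noncrossing families $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_0$ containing the boundary of $\Omega$, and $\mathcal F_i$ maximal among families of $\theta$-length at most $K^iP$. For some $i\le N$ we have $\mathcal F_i=\mathcal F_{i+1}$. Put $r=K^iP$. Lemma B.1 applies to $\mathcal F_i$ in the $\theta$-metric, with $L=Kr$.

Remove from $\Omega$ the components of the complement of $\mathcal F_i$ that have area at most $r^2$. This removes area at most $2Mr^2$ and leaves a region $\Omega'$. Each boundary edge of $\Omega'$ is adjacent to a component of area greater than $r^2$, so it is isolated by Lemma B.1. It is therefore not compressed, and its original length is at most $Ke^{-\tau}r$. Hence
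$$\Big|\int_\Omega f\Big|\le NKe^{-\tau}r\|f\|_*+\sqrt{2M}\,r\|f\| .$$
Divide by $P$ and use $r\le K^NP$. For large $\tau$ we have $NK^{N+1}e^{-\tau}\le e^{-\tau/2}$, which proves the lemma. $\square$

### B.3. Proof of Theorem 4.1

Call the given function $f_0$. We may assume $T\ge1$. For each direction $\omega$, put $g_\omega=(\mathcal A_T^\omega)^2f_0$, using the original metric. Then $\|g_\omega\|\le1$, and its derivative along the original unit vector in direction $\omega$ has norm at most $2/T$.

We keep these functions fixed while varying the Euclidean metric on $\mathbb R^2$, always preserving area. Each metric has its own uniform measure $\nu$ on unoriented directions. Define
$$\ell(f)=\int\langle f,g_\omega\rangle\,d\nu(\omega).$$
Then $|\ell(f)|\le\|f\|$. In the original metric, $\ell(f_0)$ is the quantity to be bounded.

**Step 1: an exact averaging identity.** Fix a current metric, use orthonormal coordinates for it, and take $\tau$ from Lemma 4.3. Comparing areas of sectors gives
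$$\frac{d\nu_\theta}{d\nu}(\omega)=\frac1{|e_\omega|_\theta^2}=\sum_{k\in\mathbb Z}(\tanh\tau)^{|k|}e^{2ik(\omega-\theta)}. \tag{6}$$
For $\Phi\in C_c^\infty(X\setminus\Sigma;\mathbb R^2)$, write $\partial_\omega=e_\omega\cdot\nabla$. Then
$$\partial_\omega(e_\omega\cdot\Phi)=\tfrac12\operatorname{div}\Phi+Z(\omega),$$
$$Z(\omega)=\tfrac12\cos2\omega\,(\partial_1\Phi_1-\partial_2\Phi_2)+\tfrac12\sin2\omega\,(\partial_1\Phi_2+\partial_2\Phi_1).$$
Put $p_\theta=\frac12\operatorname{div}\Phi+\coth(\tau)Z(\theta)$. Let $\mathbb E$ denote the average over $\theta$ with respect to the current $\nu$. By (6),
$$\mathbb E\,\ell_\theta(f)=\ell(f),\qquad\mathbb E\,\ell_\theta(p_\theta)=\int\big\langle\partial_\omega(e_\omega\cdot\Phi),g_\omega\big\rangle\,d\nu(\omega). \tag{7}$$

Suppose that the current metric is within a factor $e^{J\tau}$ of the original one, and that $\|\Phi/d\|\le1$. Then $\|\Phi\|\le be^{J\tau}$. Integration by parts bounds the absolute value of the last integral in (7) by
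$$\epsilon_J:=2be^{2J\tau}/T .$$

**Step 2: one contraction.** Let $W(f)=\|f\|^{1-\varepsilon}[f]^\varepsilon\ge\|f\|$. We claim that there are $\varepsilon,\rho\in(0,1)$, depending only on $M$, with the following property. For each $f$ with $[f]<\infty$, there are functions $f_\theta$ with finite cut norm such that
$$\mathbb E\,W_\theta(f_\theta)\le\rho W(f),\qquad\mathbb E\|f_\theta\|\le\|f\|,\qquad|\ell(f)-\mathbb E\,\ell_\theta(f_\theta)|\le\epsilon_J\|f\|. \tag{8}$$
This is trivial for $f=0$. Otherwise, put $\Lambda_0=(C_0+1)e^{\tau/2}$ and consider two cases.

*Case 1: $[f]>\Lambda_0\|f\|$.* Take $f_\theta=f$. We always have $[f]_\theta\le e^\tau[f]$. By Lemma 4.3, $[f]_\theta\le2e^{-\tau/2}[f]$ with probability at least $9/10$. Thus
$$\mathbb E\,W_\theta(f)\le\big(0.9(2e^{-\tau/2})^\varepsilon+0.1e^{\tau\varepsilon}\big)W(f).$$
The factor equals $1$ at $\varepsilon=0$ and has negative derivative there. It is less than $1$ for small $\varepsilon>0$.

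*Case 2: $[f]\le\Lambda_0\|f\|$.* Lemma 4.2 gives $\Phi$ with $\langle f,\operatorname{div}\Phi\rangle\ge\beta\|f\|$, where $\beta\in(0,1]$ depends only on $M$. Take
$$f_\theta=f-\tfrac\beta8\|f\|\,p_\theta .$$
Since $\mathbb E\,p_\theta=\frac12\operatorname{div}\Phi$ and $\|p_\theta\|\le2$,
$$\mathbb E\|f_\theta\|^2\le(1-\beta^2/16)\|f\|^2 .$$
The last assertion of Lemma 4.2 gives $[f_\theta]_\theta\le C_1[f]$, with $C_1$ depending only on $M$. By Jensen's inequality,
$$\mathbb E\,W_\theta(f_\theta)\le(1-\beta^2/16)^{(1-\varepsilon)/2}C_1^\varepsilon\,W(f).$$
This factor is also less than $1$ for small $\varepsilon$.

In both cases, the last inequality in (8) follows from Step 1.

**Step 3: iteration.** By induction on $k\le J$, (8) gives
$$|\ell(f)|\le\rho^kW(f)+k\epsilon_J\|f\|$$
for every metric within a factor $e^{(J-k)\tau}$ of the original one. Take $k=J$ and $f=f_0$. Since $W(f_0)\le2b$,
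$$\ell(f_0)\le2b\rho^J+2Jbe^{2J\tau}/T .$$
Choosing $J=\lfloor\log T/(4\tau)\rfloor$ proves the theorem. $\square$

## C. Proof of Theorem 3.1

### C.1. Unfolding the Mesh

Let $Y$ be the flat surface of the mesh. Its area is comparable to $n$. Mark its irregular vertices, together with one arbitrary vertex.

Away from these points, $Y$ has charts into the regular planar tiling. Let $\Lambda$ be the vertex lattice of that tiling, and $a_0$ its covolume. The linear parts of the transition maps lie in the point group of $\Lambda$, which has order $2q$.

Let $\pi:X\to Y$ be the $2q$-fold cover consisting of points together with the linear frame of a chart, completed over the marked points. Then $X$ is a translation surface of complexity $O_m(1)$. We take $\Sigma$ to be the preimage of the marked points.

**An isoperimetric inequality.** For a function $u$ on $Y$ with total variation $\operatorname{TV}(u)$,
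$$\min_{a\in\mathbb R}\|u-a\|_{L^1(Y)}\lesssim\kappa\sqrt n\,\operatorname{TV}(u). \tag{9}$$
To see this, let $u_v$ be the mean of $u$ on the faces containing $v$. These stars have finitely many possible shapes. Their Poincaré inequalities bound both $\sum_v\int_{\operatorname{star}(v)}|u-u_v|$ and $\sum_{vv'\in\mathcal E}|u_v-u_{v'}|$ by $C\operatorname{TV}(u)$. Apply the definition of $\kappa$ to the level sets of $(u_v)$ on either side of a median.

For a polygonal set $\Omega\subset X$, apply (9) to the number of preimages lying in $\Omega$. This has two consequences.

1. If $\phi$ has mean zero on $Y$, then $\|\phi\circ\pi\|_*\lesssim\kappa\sqrt n\,\|\phi\|_\infty$.
2. If $\operatorname{area}(\Omega)\le\operatorname{area}(Y)/2$, then zero is a median, so $\operatorname{area}(\Omega)\lesssim\kappa\sqrt n\operatorname{Per}(\Omega)$. Cutting a flat cylinder into $4q$ equal subcylinders shows that every cylinder in $X$ has height $\lesssim\kappa\sqrt n$.

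Call $x\in X$ *$r$-clear* if $d(x)>10r$ and $x$ lies on no closed straight trajectory of length at most $4r$. This property depends only on $\pi(x)$, so we also use it on $Y$.

**Lemma C.1.**

- **(a)** *The ball of radius $r$ about an $r$-clear point of $Y$ is an embedded flat disk.*
- **(b)** *Every point within distance $r$ of a $2r$-clear point is $r$-clear.*
- **(c)** *The points that are not $r$-clear have area $\lesssim r(r+\kappa\sqrt n)$. For $r\ge1$, the same bound holds for the number of such vertices.*
- **(d)** *In any fixed direction, the points whose trajectory meets a point that is not $r$-clear within length $T$ have area $\lesssim r(r+\kappa\sqrt n+T)$.*
- **(e)** *$\max d\lesssim\kappa\sqrt n$.*

*Proof.* For (a), develop the disk of radius $10r$ into $Y$. Suppose that two distinct points within radius $r$ have the same image. The identification extends to a Euclidean isometry $\gamma$ on the overlap of the disk with its preimage under $\gamma$.

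This isometry has no fixed point in the overlap, because the developing map is locally injective. A reflection, or a rotation through at least $\pi/3$, would have one. So $\gamma$ is a translation or a glide reflection. Then $\gamma^2$ is a nonzero translation of length at most $4r$, which gives a closed trajectory in $X$ through a lift of the center. This is a contradiction.

Next, suppose that $d(x)>10r$ and $x$ is not $r$-clear. Then $x$ lies in a maximal cylinder of circumference at most $4r$, extending at least $8r$ on each side of $x$. This proves (b).

Distinct cylinders of this kind have disjoint interiors, since a closed trajectory of length at most $4r$ cannot traverse one. Each occupies an angle $\pi$ at some point of $\Sigma$, so there are $O_m(1)$ of them. Each has area $\lesssim r\kappa\sqrt n$. Also $\operatorname{area}\{d\le10r\}\lesssim r^2$. This proves the area bound in (c). The vertex bound follows from (b).

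A trajectory can enter one of these cylinders only through $\{d\le10r\}$. If it meets that set, it meets $\{d\le11r\}$ at a time that is a multiple of $r$, or it meets $\Sigma$ (a null event). Since the flow preserves area, a union bound proves (d).

Finally, if $d(x)=11r$, then either (a) gives $r^2\lesssim n$, or $x$ lies in a cylinder of height at least $16r$. This proves (e). $\square$

### C.2. Time Averaging

Put $\delta=(1+\|\mathbf H-\hat{\mathbf L}\|_1)/\sqrt n$. We may assume that $\delta\le1$ and that $n$ is large in terms of $m$. After subtracting its mean, we may assume $\sum_vf(v)=0$ and $|f|\le2$. Set
$$t=\delta^{-1/20}\le n^{1/40},\qquad T=t\sqrt n,\qquad T_0=n^{9/20},\qquad\varrho=n^{2/5},\qquad R=n^{1/3}.$$

Let $\mathbf H_0=\mathbf I-\mathbf A/q$, so $\|\mathbf H-\mathbf H_0\|_1\lesssim\delta\sqrt n$. For a bounded function $g$ on $\mathcal V$, put
$$\mathbf M_s(g)=\frac1s\int_{-s/2}^{s/2}e^{i\sigma\mathbf H_0}\operatorname{diag}(g)e^{-i\sigma\mathbf H_0}\,d\sigma,\qquad Q(g)=\frac1n\sum_j|\langle\mathbf u_j,g\mathbf u_j\rangle|^2 .$$
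The corresponding time average for $\mathbf H$ has diagonal entries $\langle\mathbf u_j,g\mathbf u_j\rangle$ in the basis $\mathbf U$. By Duhamel's formula, the two averages differ by $O(s\delta\sqrt n)$ in nuclear norm. They differ by $O(1)$ in operator norm. Thus, for $|g|\lesssim1$ and $s\le T$,
$$Q(g)\lesssim n^{-1}\|\mathbf M_s(g)\|_F^2+t\delta. \tag{10}$$

Fix a smooth radial probability density $\eta$ supported in the unit disk. At a $\varrho$-clear point $y\in Y$, put
$$\phi(y)=a_0\varrho^{-2}\sum_vf(v)\,\eta(z_v/\varrho),$$
where $z_v$ is the position of $v$ in the disk about $y$. Put $\phi=0$ elsewhere. Then $|\phi|\lesssim1$, and $\phi$ is $O(1/\varrho)$-Lipschitz within distance $\varrho$ of every $2\varrho$-clear point.

Each $2\varrho$-clear vertex contributes exactly $a_0f(v)$ to $\int_Y\phi$, and every other vertex contributes $O(1)$. By Lemma C.1(c), the mean of $\phi$ satisfies
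$$|\bar\phi|\lesssim\min(1,\kappa n^{-1/10}).$$
Write $f=f_1+f_2$ with $f_1=\phi|_{\mathcal V}$. We estimate the two parts separately.

On the lattice, $\mathbf H_0$ has symbol
$$E(\xi)=1-\frac1q\sum_{e\in\Lambda,\ |e|=1}e^{i\xi\cdot e},$$
where $\xi$ ranges over a fundamental domain of the dual lattice.

We use an elementary sublevel estimate. If a nonzero trigonometric polynomial $P$ has degree at most $D$ in each of two variables, then the set where $|P|$ is at most $\varepsilon$ times its largest coefficient has measure $O_D(\varepsilon^{1/(4D)})$. In one variable, factoring gives exponent $1/(2D)$. Applying this twice, with threshold $\sqrt\varepsilon$ each time, gives the stated bound.

### C.3. The Rough Part

We have $\|\mathbf M_{T_0}(f_2)\|_F^2=\langle f_2,\mathbf Kf_2\rangle$, where $\mathbf K$ is the stochastic matrix
$$\mathbf K(v,v')=T_0^{-2}\iint_{[0,T_0]^2}\big|e^{i(s-s')\mathbf H_0}(v,v')\big|^2\,ds\,ds'.$$
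Its counterpart on $\Lambda$ is a convolution with multiplier
$$\widehat K(\zeta)=\operatorname*{avg}_\xi\ \operatorname{sinc}^2\!\Big(\tfrac{T_0}2\big(E(\xi+\zeta)-E(\xi)\big)\Big),$$
where $\operatorname{sinc}x=\sin x/x$.

In lattice coordinates, $E(\xi+\zeta)-E(\xi)$ has degree at most one in each variable. It has a coefficient of size $\gtrsim|\zeta|$, where $|\zeta|$ is the distance to the dual lattice. The sublevel estimate gives $\widehat K(\zeta)\lesssim(T_0|\zeta|)^{-1/4}$.

On the lattice, the map $f\mapsto f_2$ has multiplier $O(\min(1,\varrho|\zeta|)+1/\varrho)$. The product of the two multipliers is therefore
$$O\big((\varrho/T_0)^{1/4}+1/\varrho\big)=O(n^{-1/80}).$$

For $|s|\le T_0$, a Taylor polynomial of degree $O(T_0)$ approximates $e^{is\mathbf H_0}$ within $e^{-T_0}$ in operator norm, both on the mesh and on the lattice. Let $r_1=C_2T_0$ with $C_2$ sufficiently large, and let $y$ be $4r_1$-clear. On the ball of radius $r_1$ about $y$, the function $\mathbf Kf_2$ agrees, up to $O(e^{-T_0})$, with the composed lattice convolution applied to the restriction of $f$ to the ball of radius $2r_1$. Plancherel's theorem gives
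$$\sum_{\operatorname{dist}(v,y)<r_1}|\mathbf Kf_2(v)|^2\lesssim r_1^2\,n^{-1/40}.$$

Integrate over these $y$. Every $8r_1$-clear vertex receives weight $\pi r_1^2$. The other vertices form a fraction $O(\kappa n^{-1/20})$, and $|\mathbf Kf_2|\lesssim1$ on them. Hence $\|\mathbf Kf_2\|_2^2\lesssim\kappa n^{1-1/40}$. By Cauchy–Schwarz and (10),
$$Q(f_2)\lesssim\kappa n^{-1/80}+t\delta. \tag{11}$$

### C.4. The Smooth Part

Fix a real $\chi\in C_c^\infty$, supported in the unit disk, with $\int\chi^2=1$. A $2\varrho$-clear point $x\in X$ gives coordinates $z_v$ for the vertices near $\pi(x)$. Define the wave packet
$$\psi_{x,\xi}(v)=R^{-1}\chi(z_v/R)\,e^{i\xi\cdot z_v}.$$
It has norm $O(1)$.

Average $\psi_{x,\xi}\psi_{x,\xi}^*$ over $\xi$ and integrate over these $x$. The result is a nonnegative diagonal matrix whose entry is $2q$ at every $4\varrho$-clear vertex. Therefore
$$\|\mathbf M_T(f_1)\|_F^2\lesssim\int\operatorname*{avg}_\xi\|\mathbf M_T(f_1)\psi_{x,\xi}\|_2^2\,dx+\kappa n^{9/10}. \tag{12}$$

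Put $w=\nabla E(\xi)$, so $|w|\le1$, and let $x_s=x+sw$. For each $\xi$, Lemma C.1(d) shows that $x_s$ stays $2\varrho$-clear for $|s|\le T$, except for a fraction $O(\kappa tn^{-1/10})$ of the points $x$.

Along such a trajectory, set $\Psi_s=e^{is(\xi\cdot w-E(\xi))}\psi_{x_s,\xi}$. Expand $\chi$ to first order at neighboring vertices. The terms of order zero and one cancel, leaving
$$\|(i\partial_s-\mathbf H_0)\Psi_s\|_2\lesssim R^{-2}.$$
Thus $\|e^{-is\mathbf H_0}\psi_{x,\xi}-\Psi_s\|_2\lesssim T/R^2$. On the support of $\Psi_s$, the function $f_1$ equals $\phi(\pi x_s)+O(R/\varrho)$. It follows that
$$\|\mathbf M_T(f_1)\psi_{x,\xi}\|_2\lesssim\Big|\frac1T\int_{-T/2}^{T/2}\phi(\pi x_s)\,ds\Big|+\frac T{R^2}+\frac R\varrho .$$

Define
$$G(w)=\operatorname*{avg}_{x\in X}\Big|\frac1T\int_{-T/2}^{T/2}(\phi-\bar\phi)\big(\pi(x+sw)\big)\,ds\Big|^2 .$$
Substituting the chosen parameters into (12), and using the bound on $\bar\phi$, gives
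$$n^{-1}\|\mathbf M_T(f_1)\|_F^2\lesssim\operatorname*{avg}_\xi G(\nabla E(\xi))+\kappa n^{-3/40}. \tag{13}$$

Rescale $X$ to area one. By the first consequence of (9) and Lemma C.1(e), Theorem 4.1 applies to a constant multiple of $(\phi-\bar\phi)\circ\pi$, with $b\lesssim\kappa$. Let $c_0\in(0,1)$ be its exponent. In polar coordinates,
$$\int_{|w|\le1}G(w)\,dw\lesssim\kappa\int_0^1(ts)^{-c_0}s\,ds\lesssim\kappa t^{-c_0}.$$

It remains to account for the distribution of the velocity $\nabla E(\xi)$. The determinant $\det\nabla^2E$ is a trigonometric polynomial that is nonzero at $\xi=0$. The set where its absolute value is below $\varepsilon$ therefore has measure $O(\varepsilon^{c_1})$, for an absolute $c_1>0$. By Bézout's theorem, each value of $\nabla E$ has boundedly many nondegenerate preimages. Since $G\lesssim1$, a change of variables gives
$$\operatorname*{avg}_\xi G(\nabla E(\xi))\lesssim\varepsilon^{c_1}+\varepsilon^{-1}\kappa t^{-c_0}.$$

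Take $\varepsilon=t^{-c_0/2}$. Together with (10), (11) and (13), this yields, for some $c_2>0$,
$$\operatorname{Var}_{\mathbf U}(f)\le2Q(f_1)+2Q(f_2)\lesssim\kappa\big(t^{-c_2}+n^{-1/80}\big)+t\delta .$$
Since $t=\delta^{-1/20}$ and $\delta\ge n^{-1/2}$, the right side is $\lesssim\kappa\delta^c$ for some $c>0$. $\square$

## D. Remaining Proofs

**Proof of Corollary 3.2.** Subdivision only adds regular vertices, so it preserves the irregularity.

To bound $\kappa$, note that two adjacent faces of $\mathcal G_0$, after $k$-fold subdivision, contain a spanning rectangular grid with sides comparable to $k$. Such a grid satisfies
$$\sum_v|u(v)-\bar u|\le Ck\sum_{vv'}|u(v)-u(v')|,$$
as one sees by joining each pair of vertices with one horizontal and one vertical segment. Finitely many of these grids cover the mesh, and any two are connected by a chain of grids overlapping in whole faces. The inequality therefore holds on the entire mesh, with a constant depending on $\mathcal G_0$. Applied to indicators, it gives $\kappa=O_{\mathcal G_0}(1)$.

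Theorem 3.1 now gives $\operatorname{Var}_{\mathbf U}(f)\le Cn^{-6c}$ for some $c>0$. For one set $S$, Markov's inequality shows that at most $Cn^{1-2c}$ eigenvectors have mass error greater than $n^{-2c}$. Since $n^{-2c}\le n^{-c}|S|/n$, a union bound proves the first assertion.

For the second, let $f$ have independent uniform signs. Then
$$\mathbb E\operatorname{Var}_{\mathbf U}(f)=\frac1n\sum_j\sum_v|\mathbf u_j(v)|^4-\frac1n.\qquad\square$$

**Proof of Proposition 4.4.** We delete $2sk$ edges. This changes $O(sk)$ bounded entries of the normalized Laplacian, which proves (1).

The new matrix is block diagonal. Choose an eigenbasis block by block, and let $f$ be $+1$ on half of the blocks and $-1$ on the others. This proves (2).

The output of a degree-$K$ filter at a vertex is unchanged if that vertex has distance greater than $K+1$ from all deleted edges. The remaining vertices lie in $2s$ strips of width $O(K+1)$ and length $k$. This proves (3). $\square$
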